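# Tight Limits of Adaptive Aggregation Under a Computation Budget for Dynamic Client-Edge-Cloud Networks With IID Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive methods for client-edge-cloud Federated Learning (CEC-FL), such as FedAda, set aggregation frequencies from observed node speeds in order to train quickly within a computation budget. We determine how close any online method can come to a clairvoyant schedule, which knows the future speeds. We assume smooth non-convex losses, IID data, a limit on the total number of stochastic gradients, arbitrary speed traces fixed in advance, and upload delays that are uniform within each tier. With $\sqrt N$ edge servers of $\sqrt N$ clients each, and with equal deadline and budget, the best online method loses a worst-case factor $\Theta((\log N/\log\log N)^2)$ in squared gradient norm. Without the edge tier the factor is $\Theta(\log N/\log\log N)$, and with $h$ tiers of fan-out $n$ it is $(\Theta(\log n/\log\log n))^h$. If accuracy is held fixed instead, a constant multiple of the budget still leaves a worst-case slowdown of $\Omega(\log^2N)$ in the same CEC-FL network. The lower bounds cover all randomized first-order methods in high dimension. The matching accuracy bound is attained by FedRace, a randomized controller for minibatch SGD whose communication is delayed but not limited in volume.**

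***Index Terms*—Aggregation frequency, client-edge-cloud, competitive analysis, federated learning, lower bounds.**

## I. Introduction

In Federated Learning (FL) [2], clients take gradient steps locally and a server periodically combines their models. CEC-FL [3] places edge servers between the clients and the cloud. Progress can then be shared quickly among the clients of one edge server, and more slowly across edge servers.

However, client speeds change during training. A controller must decide where to spend computation before it knows which clients will stay fast. Training on every client protects against a wrong guess but exhausts the budget. Training on one client is cheap, but moving the model elsewhere takes a full upload.

Luo et al. [1] pose the resulting problem, called **P1**: minimize the training time over local and global aggregation frequencies, subject to an accuracy target and resource budgets. The objective involves the speeds in all rounds, whereas their method, FedAda, uses only speeds already observed. They present it as an approximation algorithm without giving an approximation ratio.

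In this paper, we ask what ratio any online method can achieve. We work in a relaxation of **P1** in which nodes may be skipped and the update rule is arbitrary. For smooth non-convex losses, IID data, and delays that are uniform within each tier, our contributions are as follows:

- We prove that the costs of not knowing the future multiply across tiers. With $M$ edge servers of $n$ clients each and a constant multiple of the clairvoyant budget, every online method is slower by $\Omega(\log n\cdot\log M)$ on some trace.
- We design FedRace and obtain the optimal worst-case accuracy factor for every tree with a fixed fan-out per tier and every budget multiplier, up to a constant per tier. Adding an edge tier squares this factor when $n=M$.
- We give lower bounds that survive exact short-term forecasts when communication also has a budget. We also show that the factor becomes polynomial in $N$ for deterministic speed-based controllers, or for arbitrary per-client delays.

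Section II reviews related work. Sections III and IV give the model and the problem. Section V proves the lower bounds and Section VI presents FedRace. Section VII evaluates the bounds and extends them, and Section VIII concludes.

## II. Related Work

HierFAVG [3] introduced separate edge and cloud frequencies, and Wang et al. [4] analyzed why edge aggregation helps. RAF [5] and FedAda [1] adapt the frequencies to node capabilities. These works study particular methods rather than the limits of all controllers.

Lower bounds for non-convex optimization use randomly rotated chain functions [6] and oracles that hide the next link of the chain [7]. Woodworth et al. [8] describe parallel algorithms by a partial order of queries. Our Lemma 2 adapts these techniques. It spreads each link over many coordinates to avoid logarithmic losses, which would obscure the effect we measure.

Rennala SGD [9] pools a minibatch from whichever workers are available. Tyurin [10] shows that it is optimal among zero-respecting methods, up to constants, under arbitrary speed changes, although it uses no forecast. That model has neither communication delays nor a computation budget. Delays are treated in [11] and [12], again without a budget. ATA [13] limits wasted computation, for independent tasks whose durations are drawn from fixed distributions.

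The closest work is that of Awerbuch, Azar, Fiat, and Leighton [14] on picking a winner. They choose a workstation for a job under unpredictable availability and show that logarithmic slack is necessary and sufficient. We borrow their selection probabilities, which grow exponentially with past availability, and the related idea of randomly thinning the candidates. Our one-tier case is a budgeted variant of their problem.

In summary, earlier work shows that foresight is worth only a constant without delays and budgets, and a logarithm in a flat pool of workstations. To our knowledge, the product over tiers and its tightness for stochastic optimization are new.

## III. Overview of the CEC-FL System

### A. Learning Problem

The network is a tree of height $h$. Clients are at level $0$, and each server at level $\ell$ has $n_\ell\ge2$ children, so there are $N=n_1\cdots n_h$ clients. Client-cloud FL has $h=1$. CEC-FL has $h=2$, $n_1=n$, and $n_2=M$.

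All clients obtain independent stochastic gradients of one loss $f:\mathbb R^d\to\mathbb R$. An *instance* is a loss and a gradient oracle, in any dimension, that satisfy Assumptions 1–3 of Section V with known constants $L,\Delta,\sigma$. As in the convergence analysis of [1], accuracy is measured by $\|\nabla f\|^2$.

### B. Training Process

*Computation:* A *slot* $(j,t)$ is an opportunity for client $j$ to compute one stochastic gradient at time $t\ge0$. A *trace* $X$ is a set of slots, finite in each bounded time interval. It is fixed independently of the algorithm's randomness.

*Communication:* Let $0<\tau_1\le\dots\le\tau_h$ be known delays. Information takes time $\tau_\ell$ between two clients whose lowest common ancestor is at level $\ell$. In CEC-FL with free downloads, $\tau_1$ is the time of a client upload and $\tau_2$ adds an edge upload.

Write $(j,t)\prec(j',t')$ if $j=j'$ and $t<t'$, or if $j\ne j'$ and $t'\ge t+\tau_\ell$ for their level $\ell$. This is a strict partial order. A *chain* is a totally ordered set of slots, and $\operatorname{len}(Y)$ is the size of the longest chain in $Y$.

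*Algorithms:* An algorithm has a random seed and two parts.

- The *controller* issues a command for each slot, which says at least whether the slot is used. Commands come from a finite set that does not depend on $d$. The controller may consult the loss itself and all earlier oracle answers.
- The *learner* chooses the query at a used slot $y$. The query is any measurable function of the seed, the visible trace, the commands so far, and the answers at used slots $x\prec y$. The output $\hat\omega$ is formed in the same way from all answers.

An *online* algorithm sees the trace up to the current time. A *clairvoyant* algorithm sees the whole trace. Arbitrary frequencies, aggregation weights, momentum, and estimates of $L$ and $\sigma$ for use in frequency control all fit this model.

### C. Motivation and Basic Idea

*Motivation:* Suppose that the fast clients of an edge server drop out at random during the time of one client upload. A clairvoyant schedule trains on the last survivor, whereas a client picked online usually drops out soon. Edge servers can drop out in the same way during the longer time of an edge upload. A controller then has to guess correctly on both time scales.

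*Basic idea:* For the lower bound, we label each slot by how long its ancestors will remain active. A long chain needs many different labels, but an online choice rarely has a large one. For the upper bound, each server tracks how many steps its children could have completed, and gives real work to a few of them at random.

## IV. The Price of Online Control: Problem Formulation

### A. Training Progress Model

For a finite partially ordered set $Y$ and an integer $b\ge1$, define

$$Y^1=Y,\qquad Y^{i+1}=\{y\in Y: y\text{ has at least }b\text{ predecessors in }Y^i\}.$$

By induction these sets decrease. The *depth* of $Y$ is

$$D_b(Y)=\min\{i\ge1:|Y^i|<b\}.\tag{1}$$

It measures how many minibatches of size $b$ can follow one another. In particular, $D_1(Y)=\operatorname{len}(Y)+1$.

### B. Mathematical Formulation

An algorithm has *budget* $C$ if it never uses more than $C$ slots. It *reaches $\epsilon$ by time $T$* on a trace if it uses only slots before $T$ and, on every instance,

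$$\Pr\big(\|\nabla f(\hat\omega)\|^2\le\epsilon\big)\ge1/2.$$

*Objective:* For $\kappa\ge1$, the *price* $\rho^*(\kappa)$ is the infimum of all $\rho\ge1$ with the following property. For all delays and all $L,\Delta,\sigma,\epsilon,C,T$, one online algorithm with budget $\kappa C$ reaches $\rho\epsilon$ by time $T$ on every trace on which some clairvoyant algorithm with budget $C$ reaches $\epsilon$ by time $T$.

Thus $\rho^*(1)$ is the factor by which the accuracy target must be loosened to match the optimal training time. Compared with **P1**, both algorithms may skip nodes, each gradient has unit cost, and waiting times are unconstrained. The communication budget of **P1** is added in Section VII-B.

Our bounds use the following quantities. For an integer $s\ge2$, let

$$m_\ell=1+\lfloor\log_s n_\ell\rfloor,\qquad P(s)=m_1\cdots m_h.\tag{2}$$

Let $s_\kappa$ be the smallest integer $s\ge2$ with $s^h\ge\kappa P(s)$, and put $P_\kappa=P(s_\kappa)$.

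## V. Lower Bound Analysis

We use three standard assumptions.

*Assumption 1 (Smoothness):* $\nabla f$ is $L$-Lipschitz.

*Assumption 2 (Bounded Initial Gap):* $f(0)-\inf f\le\Delta$.

*Assumption 3 (Stochastic Gradients):* The oracle is unbiased, with variance at most $\sigma^2$ at every point.

Theorem 1 rests on four lemmas. The first collects the properties of depth.

**Lemma 1:**

(a) $D_b$ does not increase when elements or order relations are deleted.

(b) If $Y=Y_1\sqcup Y_2$ and no element of $Y_2$ precedes an element of $Y_1$, then $D_b(Y)\le D_b(Y_1)+D_b(Y_2)$.

(c) If $Y=\bigsqcup_uY_u$ and elements of different parts are incomparable, then $D_b(Y)\le1+\max_uD_b(Y_u)$.

(d) $D_b(Y)\le1+|Y|/b$.

*Proof:* (a) By induction, each $Y^i$ can only shrink.

(b) We have $Y^i\cap Y_1=Y_1^i$. For $k=D_b(Y_1)$ the set $Y_1^{k+1}$ is empty, so $Y^{k+1}\subseteq Y_2$. Induction gives $Y^{k+i}\subseteq Y_2^i$ for all $i\ge1$.

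(c) We have $Y^i=\bigcup_uY_u^i$, and $Y_u^i$ is empty for $i>D_b(Y_u)$.

(d) For $i<D_b(Y)$, the first $b$ elements of $Y^i$ in a linear extension are not in $Y^{i+1}$. Hence $|Y|\ge b(D_b(Y)-1)$. ∎

The next lemma says that depth is necessary for accuracy. It is proved in the Appendix.

**Lemma 2:** There is a universal constant $c_0\in(0,1]$ with the following property. Given $\epsilon>0$, put

$$K=\lfloor c_0L\Delta/\epsilon\rfloor,\qquad b=1+\lfloor c_0\sigma^2/\epsilon\rfloor.\tag{3}$$

For every algorithm, online or clairvoyant, and every $Q$, there is a random instance such that, on every trace with at most $Q$ slots, the set $Y$ of used slots satisfies

$$\Pr\big(\|\nabla f(\hat\omega)\|^2\le\epsilon\ \text{ and }\ D_b(Y)\le K\big)\le1/8.$$

A *path* of $S$ steps is a sequence $\omega_{k+1}=\omega_k-\eta g_k$, $0\le k<S$, where $g_k$ averages $b$ fresh stochastic gradients at $\omega_k$. We recall the usual SGD bound [15].

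**Lemma 3:** Let $\omega_0=0$ and $\eta\le1/L$, and draw $\hat\omega$ uniformly from $\omega_0,\dots,\omega_{S-1}$. Then

$$\mathbb E\|\nabla f(\hat\omega)\|^2\le\frac{2\Delta}{\eta S}+\frac{L\eta\sigma^2}{b}.\tag{4}$$

Let $c_1=\lceil256/c_0^2\rceil$. If $K\ge1$ and $b$ are as in (3), then $\eta=c_0/(8L)$ and $S=c_1K$ give $\|\nabla f(\hat\omega)\|^2\le\epsilon$ with probability at least $3/4$.

*Proof:* Smoothness gives

$$\mathbb Ef(\omega_{k+1})\le\mathbb Ef(\omega_k)-\frac\eta2\mathbb E\|\nabla f(\omega_k)\|^2+\frac{L\eta^2\sigma^2}{2b}.$$

Summing proves (4). For the stated parameters, $L\Delta\le2K\epsilon/c_0$ and $\sigma^2/b\le\epsilon/c_0$, so each term of (4) is at most $\epsilon/8$. Apply Markov's inequality. ∎

We now construct the hard traces. Put $\zeta=5^{h+1}$.

**Lemma 4:** Fix integers $s\ge2$ and $b\ge1$, and let $P=P(s)$. There are delays and a random trace, made of IID periods of some length $\nu$, such that for every integer $J\ge1$:

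(a) The first $J$ periods always contain a chain of $JbP^2$ slots.

(b) On every instance, an online algorithm with deadline $J\nu$ and budget at most $s^hJbP$ has $D_b(Y)\le\zeta JP$ with probability at least $3/4$.

*Proof:* *Construction.* A level-$0$ block at a client lasts $\nu_0=1$ and contains $p=bP$ equally spaced slots. We also call it a *burst*.

For a level-$\ell$ block at a server $v$, draw uniformly random nested sets of children

$$\mathcal A_1\supset\dots\supset\mathcal A_{m_\ell},\qquad|\mathcal A_k|=s^{m_\ell-k}.$$

The block has $m_\ell$ phases of length $\nu_{\ell-1}$. In phase $k$, each child in $\mathcal A_k$ runs an independent level-$(\ell-1)$ block, and the other children have no slots. The block ends with a *pause* of length $\tau_\ell:=m_\ell\nu_{\ell-1}$, so it lasts $\nu_\ell=2\tau_\ell$. All time intervals are half-open. The periods are independent level-$h$ blocks at the root.

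This choice of delays has two consequences:

1. Within one block, slots under different children are incomparable.
2. Every slot of a block at $v$ precedes every slot of a later block at $v$.

Following the surviving child in every block therefore gives a chain of $pP$ slots per period. This proves (a). For $h=2$, the chain is hierarchical local SGD with one active client per edge round and one active edge server per cloud round.

*Lifetimes.* For a slot $x$, let $r_\ell(x)$ be the number of later phases of its level-$\ell$ block in which its level-$(\ell-1)$ ancestor is still active. Put $r(x)=(r_1(x),\dots,r_h(x))$.

Suppose that two comparable slots lie in the same level-$\ell$ block and have the same $r_\ell$. By fact 1 they lie under the same child. Equality of $r_\ell$ then puts them in the same phase, and hence in the same level-$(\ell-1)$ block. By downward induction, the slots of a chain that share a period and a lifetime vector lie in one burst.

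For $a\in\mathbb Z_{\ge0}^h$, let $Z_a$ count the used slots with $r(x)=a$. We have shown that

$$\operatorname{len}(Y)\le\sum_a\min\{Jp,Z_a\}.\tag{5}$$

The decision to use $x$ depends on the trace only through the active sets of phases that have already begun. Given those sets, each later phase keeps a uniformly random fraction $1/s$ of the active children, independently across levels. Writing $|a|=\sum_\ell a_\ell$, we get

$$\Pr(x\text{ is used and }r(x)=a)\le s^{-|a|}\Pr(x\text{ is used}).$$

Summing over all possible slots gives $\mathbb EZ_a\le s^{h-|a|}Jp$. Since $\min\{1,s^{h-|a|}\}\le2^{h-|a|}$, (5) yields

$$\mathbb E\operatorname{len}(Y)\le Jp\sum_a2^{h-|a|}=4^hJp.\tag{6}$$

*From chains to depth.* For every level-$\ell$ block $\beta$,

$$D_b(Y\cap\beta)\le(\ell+1)m_1\cdots m_\ell+\operatorname{len}(Y\cap\beta)/b.$$

For $\ell=0$ this is Lemma 1(d). For the inductive step, apply Lemma 1(c) across the children and Lemma 1(b) across the at most $m_\ell$ blocks of each child. Chains in those blocks concatenate by fact 2.

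Adding over periods in the same way gives $D_b(Y)\le(h+1)JP+\operatorname{len}(Y)/b$. By (6) and Markov's inequality, this is at most $(h+1+4^{h+1})JP\le\zeta JP$ with probability at least $3/4$. ∎

**Theorem 1:** Let $\kappa\ge1$. In the model of Section III, under Assumptions 1–3:

(a) *(Accuracy.)* $\rho^*(\kappa)\ge c_0P_\kappa/(4\zeta)$.

(b) *(Time.)* Let $s=\lceil(2\zeta c_1\kappa)^{1/h}\rceil$ and $P=P(s)$. Take any $L,\Delta,\sigma$, and any $\epsilon$ small enough that $K\ge\zeta P^2$. There are delays, a time $T$, and a set of traces with two properties:

- On each trace, a clairvoyant algorithm with budget $C=c_1bK$ reaches $\epsilon$ by time $T$.
- Every online algorithm with budget $\kappa C$ fails, on one of the traces, to reach $\epsilon$ by time $PT/(4\zeta c_1)$.

*Proof:* Whenever Lemma 4(b) gives $D_b(Y)\le K$, Lemma 2 bounds the success probability by $1/4+1/8<1/2$, averaged over an independent trace and instance. The algorithm then fails on some fixed trace and instance.

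(a) Take $\sigma=0$, $s=s_\kappa$, $P=P_\kappa$, $J=1$, and $C=P^2$. By Lemma 4(a) and (4) with $\eta=1/L$, a clairvoyant algorithm reaches $\epsilon=4L\Delta/P^2$ by time $\nu$. The online budget $\kappa P^2$ is at most $s^hP$, so Lemma 4(b) applies. The accuracy $\epsilon'=c_0L\Delta/(\zeta P)$ has $K=\zeta P$ and is therefore not reached. Finally, $\epsilon'/\epsilon=c_0P/(4\zeta)$.

(b) By Lemmas 3 and 4(a), a clairvoyant algorithm succeeds by time

$$T=\lceil c_1K/P^2\rceil\nu\le2c_1K\nu/P^2.$$

Let $J=\lfloor K/(\zeta P)\rfloor\ge K/(2\zeta P)$. Then $\kappa C\le s^hJbP$ and $\zeta JP\le K$, so every online algorithm with deadline at most $J\nu$ fails. Moreover, $J\nu\ge PT/(4\zeta c_1)$. ∎

## VI. Matching the Lower Bound: Algorithm Design

FedRace consists of two mutually recursive procedures with parameters $s$, $b$, and $\eta$. A call at node $v$ is fed the slots under $v$ in time order, with ties broken in a fixed way. When it finishes, it returns a path of $S$ steps from a given model $\omega$.

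The control flow depends only on slots and coin tosses, never on gradient values. A call can therefore be a *rehearsal*: it tosses its coins and counts slots as usual, but neither it nor its subcalls compute any gradient. The *cost* of a call is the number of slots it uses when it is real.

### A. Randomized Selection Strategy

Algorithm 1 selects a child that can complete $S$ steps. Each finished rehearsal multiplies that child's chance of receiving real work by $s$.

```
Algorithm 1: Race(v, ω, S) at a server v of level ℓ
1  Each child u makes calls Run(u, ω, S), numbered
   k = 1, ..., m_ℓ, one after another on the slots under u.
2  When call k starts, it is made real with probability
   π_k = s^(k − m_ℓ), independently. Otherwise it is a rehearsal.
3  When a real call finishes, abandon all other calls
   and return its path.
```

Since $\pi_{m_\ell}=1$, the race ends at the latest when some child finishes its last call.

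**Lemma 5:** On any fixed input, the expected number of real calls that Race starts is at most $2s$.

*Proof:* The first calls contribute $n_\ell\pi_1\le s$.

For the others, condition on all coins internal to the children's calls. This fixes which calls would finish, and in which order, if the race were never stopped. Suppose that call $k$ of child $u$ would finish. Let $E_{u,k}$ be the event that all calls finishing before it are rehearsals. This call wins the race with probability $\pi_k\Pr(E_{u,k})$.

Call $k+1$ of $u$ starts only on $E_{u,k}$. It is therefore started and real with probability at most

$$\pi_{k+1}\Pr(E_{u,k})=s\Pr(\text{call }k\text{ of }u\text{ wins}).$$

At most one call wins, so these probabilities sum to at most $s$. ∎

### B. Dynamic Adjustment Across Tiers

A server does not know how many steps fit into the time of one upload, so Algorithm 2 doubles the target. The first step pools a minibatch from the whole subtree, as in [9]. The server keeps two models, called *lanes*, and trains one while the other is being uploaded.

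```
Algorithm 2: Run(v, ω, S)
At a client:
1  Use the next bS slots to take S steps from ω.
At a server of level ℓ:
2  Create lanes 0 and 1, each with a path of no steps at ω
   and an empty minibatch.
3  In each window [kτ_ℓ, (k+1)τ_ℓ), work on lane k mod 2.
   Let ω' be the endpoint of its path.
4    Pool: use every slot for a gradient at ω' until the lane's
     minibatch is full. The resulting step is the candidate.
5    For S' = 2, 4, 8, ...: candidate ← Race(v, ω', S').
6    When the window ends, interrupt lines 4–5. If there is a
     candidate, append it to the lane's path and empty the
     minibatch. Otherwise keep the partial minibatch.
7  As soon as a lane's path and candidate together have
   at least S steps, return the first S.
```

The procedure respects the delays. Suppose that $\omega$ depends only on slots that precede all slots fed to the call. In window $k$, the point $\omega'$ depends on $\omega$ and on slots under $v$ in windows $k-2$ and earlier. Those slots precede every slot under $v$ in window $k$. Hence the pooled queries are admissible, and the supposition passes to the subcalls.

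Slots are selected independently of the gradient noise. Conditional on the coins, the returned sequence is therefore a path in the sense of Lemma 3.

**Lemma 6:** Consider $\mathrm{Run}(v,\omega,S)$ at level $\ell$ on any fixed input. Let $X'$ be the set of slots fed to it up to any moment, including the moment it finishes. Then, always,

$$D_b(X')\le A_\ell S,\qquad A_\ell=2\cdot30^\ell m_1\cdots m_\ell.$$

The expected cost of the call is at most $(30s)^\ell bS$.

*Proof:* At a client, $|X'|\le bS$ and Lemma 1(d) applies. Let $\ell\ge1$.

*One race.* A race with target $S'$ lies within one window, so slots under different children are incomparable. Each child makes at most $m_\ell$ calls. By Lemma 1(b), (c) and induction, the slots fed to the race have depth at most

$$1+m_\ell A_{\ell-1}S'\le2m_\ell A_{\ell-1}S'.$$

Given the past, a newly started subcall has fresh coins and receives a prefix of a fixed sequence of slots. Interrupting it cannot increase its cost. By induction and Lemma 5, the conditional expected cost of the race is at most $2s(30s)^{\ell-1}bS'$.

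*All windows.* Let $g_I$ be the length of the latest candidate in window $I$, or $0$ if there is none. Before the last fed slot, each lane has fewer than $S$ steps, counting its candidate. That slot at most doubles a candidate or creates one of length $1$. Hence $\sum_Ig_I\le3S$.

The races begun in window $I$ have targets among $2,4,\dots,2g_I$, which sum to at most $4g_I$. All race targets therefore sum to at most $12S$.

At most $3S$ windows have a candidate. Pooling thus fills at most $3S$ minibatches and leaves at most two unfinished, so it uses at most $5bS$ slots. The race slots of one window are consecutive, so the pooled slots form at most $3S+1\le4S$ consecutive groups. By Lemma 1(d), the depths of these groups sum to at most $9S$.

Lemma 1(b) now gives

$$D_b(X')\le(9+24m_\ell A_{\ell-1})S\le A_\ell S.$$

The expected cost is at most $\big(5+24s(30s)^{\ell-1}\big)bS\le(30s)^\ell bS$. ∎

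FedRace calls $\mathrm{Run}(\text{root},0,S)$ and outputs a random point of the path as in Lemma 3. If the budget or the time runs out first, it outputs $0$.

**Theorem 2:** In the model of Section III, under Assumptions 1–3:

(a) *(Accuracy.)* $\rho^*(\kappa)\le80\cdot120^hP_\kappa/c_0$ for every $\kappa\ge1$.

(b) *(Rate of progress.)* Let $\kappa\ge4c_160^h$ and $s=\lfloor(\kappa/(4c_1))^{1/h}/30\rfloor$. Suppose that $K\ge1$ and $C\ge bK$. Consider any trace on which a clairvoyant algorithm, with any budget, reaches $\epsilon$ by time $T$ for the larger initial gap $2c_130^hP(s)\Delta$. On that trace, FedRace with budget $\kappa C$ reaches $\epsilon$ by time $T$ for the gap $\Delta$.

*Proof:* Let $X_T$ be the set of slots before $T$. If a clairvoyant algorithm with budget $C$ reaches $\epsilon$ by time $T$, then Lemma 2 shows that $D_b(Y)>K$ with positive probability. Lemma 1(a), (d) then give

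$$D_b(X_T)>K\qquad\text{and}\qquad C\ge bK.\tag{7}$$

(a) Take $s=s_\kappa$. We first check that $s^h\le4^h\kappa P_\kappa$. This is clear for $s=2$. For $s\ge3$ we have $(s-1)^2\ge s$, so $P(s-1)\le2^hP(s)$. Minimality of $s$ then gives

$$s^h\le2^h(s-1)^h<2^h\kappa P(s-1)\le4^h\kappa P_\kappa.$$

Put $\Lambda=4\cdot120^hP_\kappa\ge A_h$, $S=\lfloor K/\Lambda\rfloor$, and $\eta=1/L$. Then $c_0L\Delta/\epsilon<K+1\le\Lambda(S+1)$. If $S=0$, output $0$, which satisfies $\|\nabla f(0)\|^2\le2L\Delta\le2\Lambda\epsilon/c_0$.

If $S\ge1$, consider the call without its budget limit. It finishes before $T$, since otherwise Lemma 6 would give $D_b(X_T)\le A_hS\le K$, contradicting (7). Its expected cost is at most

$$(30s)^hbK/\Lambda\le\kappa C/4.$$

By (4), its output has expected squared gradient norm at most $5\Lambda\epsilon/c_0$. By two applications of Markov's inequality, with probability at least $1/2$ the cost is within $\kappa C$ and $\|\nabla f(\hat\omega)\|^2\le20\Lambda\epsilon/c_0$.

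(b) Take $S=c_1K$ and $\eta=c_0/(8L)$. Applying (7) to the gap $c_1A_h\Delta$ gives $D_b(X_T)>A_hS$. The unrestricted call therefore finishes before $T$. Its expected cost is at most $(30s)^hc_1bK\le\kappa C/4$. Lemma 3 and Markov's inequality complete the proof. ∎

By (7), the condition $C\ge bK$ in part (b) is necessary for any algorithm with budget $C$ to succeed.

## VII. Performance Limits

### A. General Performance

Theorems 1(a) and 2(a) determine the price up to a universal constant per tier.

**Corollary 1:** In the model of Section III, under Assumptions 1–3 and for fixed $h$,

$$\rho^*(\kappa)=\Theta\left(\prod_{\ell=1}^h\Big(1+\frac{\ln n_\ell}{\ln(2\kappa\log_2N)}\Big)\right).\tag{8}$$

If every $n_\ell$ equals $n\ge4$, then $\rho^*(1)=(\Theta(\log n/\log\log n))^h$, with constants independent of $h$.

*Proof:* Let $s=s_\kappa$. The proof of Theorem 2 gives $s^h\le4^h\kappa(2\log_2N)^h$. Some $n_\ell$ is at least $N^{1/h}$, so $s^h\ge\kappa(\log_sN)/h$, and hence $s^{h+1}\ge\kappa(\log_2N)/h$. Thus $\ln s=\Theta(\ln(2\kappa\log_2N))$ for fixed $h$, which proves (8).

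For equal fan-outs and $\kappa=1$, $s$ is the least integer with $s^s>n$. Hence each $m_\ell$ is $\Theta(\log n/\log\log n)$. ∎

TABLE I. WORST-CASE COST OF ONLINE CONTROL

| Network | Accuracy factor $\rho^*(1)$ | Slowdown at equal accuracy, constant $\kappa$ |
|---|---|---|
| Client-cloud | $\Theta(\log N/\log\log N)$ | $\Omega(\log N)$ |
| CEC-FL, $n=M=\sqrt N$ | $\Theta((\log N/\log\log N)^2)$ | $\Omega(\log^2N)$ |

The last column follows from Theorem 1(b). For a large enough constant $\kappa$, Theorem 2(b) matches it on traces whose clairvoyant training time grows in proportion to $\Delta$. By (8), a constant accuracy factor in CEC-FL requires $N^{\Omega(1)}$ times the clairvoyant budget.

These ratios compare two algorithms on the same network. They do not say that an edge tier slows training.

### B. Performance Under Stable Network Status

FedAda assumes that the status measured in one global round remains roughly valid in the next [1], whereas the traces of Lemma 4 change faster than that. We show that stability does not remove the obstacle once communication has a budget, as it does in **P1**.

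Let the online algorithm see the trace a time $\varphi$ ahead. Its controller also chooses when nodes upload, from an arbitrarily fine finite grid of times. An answer crosses an uplink only in an upload, which may carry everything the node knows. Uploads have fees, whose total is limited by a budget $B$.

Lemma 2 remains valid with $\prec$ replaced by the order of influence that the chosen uploads generate. Its proof fixes the commands, and uses only that there are finitely many command sequences and that the order is transitive.

**Theorem 3:** Fix any delays and any forecast horizon $\varphi$.

(a) If fees may follow a timetable known in advance, both parts of Theorem 1 hold, for some $B$, when the clairvoyant algorithm has communication budget $B$ and the online algorithm has $\kappa B$.

(b) Let $h$ be fixed, $\sigma=0$, and all fees equal $1$. There are $\epsilon,T,C,B$ and a set of traces on each of which a clairvoyant algorithm reaches $\epsilon$ within $(T,C,B)$. An online algorithm that does so on all of them within $(\kappa T,\kappa C,\kappa B)$, $\kappa\ge1$, needs $\kappa=\Omega(\log N/\log\log N)$.

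*Proof:* Stretch the construction of Lemma 4 so that $\nu_0>2\max\{\varphi,\tau_h\}$, and place the slots of each burst in its first half. A forecast made at a slot then reveals no later phase, so the lifetime estimates still hold. Every pause is longer than the true delays.

(a) Charge $1$ for an upload from level $\ell-1$ during the pause of a level-$\ell$ block, and more than $\kappa B$ at other times. The clairvoyant chain needs one upload per pause of the blocks it follows. Let $B$ be their number.

For the online algorithm, influence between different children of a level-$\ell$ server must cross a whole level-$\ell$ pause. Its order is therefore contained in the order of Lemma 4, with the pause lengths as delays. By Lemma 1(a), the proof of Theorem 1 applies unchanged.

(b) Let $s$ be the largest integer with $s^{s-1}\le N$. Apply the stretched one-tier construction to any $s^{s-1}$ clients, with $s$ phases and $c_1$ slots per burst. For any $J\ge1$, choose $\epsilon$ with $K=Js$. By Lemma 3, a clairvoyant algorithm succeeds with $T=J\nu$, $C=c_1Js$, and $B=hJ$.

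We may round $\kappa$ up to an integer. Each change of client along an online chain needs a separate upload. The chain thus splits into at most $(h+1)\kappa J$ pieces, each on one client in one period. Each piece has at most $c_1$ slots of lifetime $0$.

The expected number of used slots with positive lifetime is at most $\kappa C/s=\kappa c_1J$. With probability at least $3/4$, therefore, $\operatorname{len}(Y)\le(h+5)\kappa c_1J$. If this is below $K$, then $D_1(Y)\le K$ and the algorithm fails by Lemma 2. Hence $\kappa\ge s/((h+5)c_1)$. ∎

### C. Impact of Randomization and Delay Heterogeneity

Theorem 2 uses both coin tosses and uniform delays within a tier. Neither can be dropped.

**Proposition 1:** Let $h=1$, $\kappa=1$, and $\sigma=0$.

(a) For controllers that are deterministic functions of the visible trace, the price is $\Omega(N)$.

(b) If each client may have its own known, constant upload delay, the price is $\Omega(\sqrt N)$, even with randomization.

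*Proof:* (a) Let $C=T=\tau_1=N$. Give each client slots at times $0,\dots,N-1$, but remove its remaining slots once it has used two. Since the controller is deterministic, this defines a fixed trace. At most $N/2$ clients lose slots, so a clairvoyant algorithm reaches $4L\Delta/N$. The online algorithm has $D_1(Y)\le3$, so by Lemma 2 it does not reach $c_0L\Delta/3$.

(b) Let $C=k=\lfloor\sqrt N\rfloor$ and $T=1$. Client $j\le k^2$ has upload delay $3^{-j}$ and one slot, at time $t_j$. Mark each slot independently with probability $1/k$. Set $t_1=0$, and let $t_{j+1}-t_j$ be $3^{-j}$ if slot $j$ is marked and $3^{-j}/10$ otherwise.

A marked slot precedes all later slots. An unmarked slot precedes none, because $1/10+\sum_{i\ge1}3^{-i}<1$.

The number of marks is binomial with integer mean $k$, so it is at least $k$ with probability at least $1/2$. On that event, a clairvoyant algorithm reaches $4L\Delta/k$.

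An online algorithm decides on a slot before its mark is visible, so it uses at most one marked slot in expectation. Conditional on the event above, it uses at most seven with probability at least $3/4$, and then $D_1(Y)\le9$. By Lemma 2, it fails to reach $c_0L\Delta/9$ on one of these traces. ∎

## VIII. Conclusion

We studied how well online aggregation control can approximate a clairvoyant schedule under a computation budget. For smooth non-convex losses, IID data, and delays that are uniform within each tier, the optimal accuracy factor is a product with one term per tier. FedRace attains it up to a constant per tier. The results are worst-case and asymptotic, and the constants have not been optimized. Matching upper bounds for non-IID data, for per-client delays, and under a communication budget remain open.

## Appendix: Proof of Lemma 2

The claim is trivial for $K=0$, so let $K\ge1$. We build a normalized instance and rescale it at the end.

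*Step 1: The loss.* Let $\phi(y)=1/(1+e^{-y})$. Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,3/4]$ and $\psi=1$ on $[7/8,\infty)$. For a width $W$ to be chosen and $z\in\mathbb R^{K\times W}$, put $a_0=1$, $a_{K+1}=0$, and

$$a_i(z)=\frac1W\sum_{k=1}^W\phi(\sqrt Wz_{ik})\quad(1\le i\le K),\qquad\Phi(z)=-\sum_{i=1}^K\psi(a_{i-1})a_i.$$

Then $-K\le\Phi\le0$ and

$$\frac{\partial\Phi}{\partial z_{ik}}=-\frac{\phi'(\sqrt Wz_{ik})}{\sqrt W}\big[\psi(a_{i-1})+\psi'(a_i)a_{i+1}\big].\tag{9}$$

We have $\|\nabla a_i\|\le1/4$ and $\|\nabla^2a_i\|\le1$. Summands of $\Phi$ whose indices have equal parity involve disjoint variables. Hence $\|\nabla\Phi\|=O(\sqrt K)$ and $\|\nabla^2\Phi\|=O(1)$, uniformly in $W$.

Let $U$ be a uniformly random $d\times KW$ matrix with orthonormal columns $u_{ik}$. The columns with first index $i$ form *group* $i$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define

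$$f_U(\omega)=\chi(\|\omega\|/R)\,\Phi(U^\top\omega)+\|\omega\|^2/200,$$

where $R$ is a large universal multiple of $K$.

The Hessian has norm $O(1+\sqrt K/R+K/R^2)$, so $f_U$ is $L_0$-smooth for a universal $L_0\ge1$. Also $f_U(0)-\inf f_U\le K$. For $\|\omega\|\ge R$,

$$\|\nabla f_U(\omega)\|\ge R/100-O(\sqrt K)-O(K/R)\ge1.$$

*Step 2: Low rank implies a large gradient.* Let $\bar\omega=\omega$ if $\|\omega\|\le2R$, and $\bar\omega=0$ otherwise. The *rank* of $\omega$ is

$$\lambda(\omega)=1+\max\{0\le i\le K:a_i(U^\top\bar\omega)>3/4\}.$$

We claim that

$$\lambda(\omega)\le K\quad\Longrightarrow\quad\|\nabla f_U(\omega)\|^2>10^{-5}.\tag{10}$$

We may assume $\|\omega\|<R$. Let $i\le K$ be the first index with $a_i<7/8$, so that $\psi(a_{i-1})=1$. Put $y_k=\sqrt W\langle u_{ik},\omega\rangle$. By (9),

$$\sqrt W\langle\nabla f_U(\omega),u_{ik}\rangle\le-\phi'(y_k)+y_k/100.$$

Since $\phi'>0.045$ on $[-3,3]$, the right side is at most $-0.015$ whenever $y_k\le3$. Since $\phi(3)>15/16$ and $a_i<7/8$, at least $W/15$ indices have $y_k\le3$. Thus $\|\nabla f_U(\omega)\|^2\ge0.015^2/15>10^{-5}$.

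*Step 3: The oracle.* For $\|\omega\|>2R$, return the exact gradient $\omega/100$. Otherwise let $i=\lambda(\omega)$. By (9), the partial derivatives of $\Phi$ vanish in groups above $i$. In group $i$ they are at most $1/(4\sqrt W)$ in magnitude.

Draw a mask $\xi\in\{0,1\}^W$ with independent entries of mean $\theta=1/(8b-7)$. Return $\nabla f_U(\omega)$ with the $k$th partial derivative of $\Phi$ in group $i$ multiplied by $\xi_k/\theta$. Nothing is masked if $i=K+1$. This oracle is unbiased, with variance at most $(1/\theta-1)/16\le b-1$.

Say that a query of rank $i$ *exposes* all columns in groups below $i$, and the columns $u_{ik}$ with $\xi_k=1$. The answer is determined by $\omega$, $U^\top\bar\omega$, the mask, and the exposed columns.

Draw one mask per slot in advance. Choose $W$ so large that, with probability at least $15/16$, each of the at most $Q$ masks has at most $2\theta W$ ones. Then any $b-1$ masks together have at most $W/4$ ones.

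*Step 4: Unexposed columns stay hidden.* Fix the seed, the masks, and an arbitrary command sequence, and impose these commands on the learner. Treat the output as one more query, which follows all used slots.

Fix a query $y$. List its predecessors in a linear extension, followed by $y$ itself, and call the query points $\omega_1,\dots,\omega_q$. By transitivity, each point is determined by the earlier answers in this list.

Let record $r$ consist of $U^\top\bar\omega_r$ and the columns that query $r$ exposes. Let $V_r$ be the span of $\bar\omega_1,\dots,\bar\omega_r$ and the columns exposed so far. Let $e_r$ be the normalized component of $\bar\omega_r$ orthogonal to $V_{r-1}$, or $0$ if that component vanishes.

The first $r-1$ records determine $e_r$. Given these records, the law of $U$ is invariant under every orthogonal map that fixes $V_{r-1}$ pointwise. This holds by induction, since such a map changes neither the recorded inner products nor the recorded columns. Therefore

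$$\mathbb E\langle u_{ik},e_r\rangle^2\le\frac1{d-Q-1-KW}.$$

Let $E$ have the nonzero $e_r$ as its columns, which are orthonormal. Put $\gamma=\ln2/(3R\sqrt W)\le1/2$. By Markov's inequality for $\|U^\top E\|_F^2$, the probability that $\|U^\top E\|>\gamma$ tends to $0$ as $d\to\infty$, uniformly in everything we fixed.

Choose $d$ so that, with probability at least $15/16$, $\|U^\top E\|\le\gamma$ for all of the finitely many queries and command sequences at once. This event covers the commands that the controller actually issues.

On this event, write $\bar\omega_q=v+e$. Here $v$ lies in the span of the columns exposed by predecessors of $y$, and $e$ lies in the range of $E$. Since $|\langle v,e\rangle|\le\gamma\|v\|\|e\|$, we have $(1-\gamma^2)\|e\|^2\le\|\bar\omega_q\|^2$, and so $\|e\|\le3R$. Every column $u$ not exposed by a predecessor of $y$ therefore satisfies

$$|\langle u,\bar\omega_q\rangle|=|\langle u,e\rangle|\le\frac{\ln2}{\sqrt W},\qquad\text{so}\qquad\phi\big(\sqrt W\langle u,\bar\omega_q\rangle\big)\le\frac23.\tag{11}$$

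*Step 5: Rank is bounded by depth.* Assume the events of Steps 3 and 4, which hold together with probability at least $7/8$.

If a query has rank $i+1\ge2$, then its predecessors expose more than $W/4$ columns of group $i$. Otherwise (11) would give $a_i\le\frac14+\frac34\cdot\frac23=\frac34$.

Now let $y$ have rank at least $i+1$, where $1\le i\le K$. Take a minimal $y'\preceq y$ of rank at least $i+1$. Its predecessors have rank at most $i$ and expose nothing above group $i$. Hence $y'$ has rank exactly $i+1$.

The predecessors of $y'$ expose columns of group $i$ only through the masks of rank-$i$ queries. By Step 3, there are at least $b$ such queries. They all precede $y$.

By induction on $i$, every used slot of rank at least $i$ lies in $Y^i$. If $\|\nabla f_U(\hat\omega)\|^2\le10^{-5}$, then (10) shows that the output has rank $K+1$. It follows that $|Y^K|\ge b$, that is, $D_b(Y)>K$.

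*Step 6: Rescaling.* Put $\alpha=\sqrt{10^5\epsilon}$ and

$$f(\omega)=\frac{L_0\alpha^2}{L}\,f_U\!\Big(\frac{L\omega}{L_0\alpha}\Big),$$

and multiply the oracle's answers by $\alpha$. Then $f$ is $L$-smooth, its initial gap is at most $10^5L_0\epsilon K/L$, and the variance is at most $10^5\epsilon(b-1)$. With $c_0=10^{-5}/L_0$, Assumptions 1–3 hold, and the threshold $10^{-5}$ becomes $\epsilon$. ∎

## References

[1] L. Luo, C. Zhang, H. Yu, G. Sun, S. Luo, and S. Dustdar, "Communication-efficient federated learning with adaptive aggregation for heterogeneous client-edge-cloud network," *IEEE Trans. Services Comput.*, 2024, doi: 10.1109/TSC.2024.3399649.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2017, pp. 1273–1282.

[3] L. Liu, J. Zhang, S. H. Song, and K. B. Letaief, "Client-edge-cloud hierarchical federated learning," in *Proc. IEEE Int. Conf. Commun.*, 2020, pp. 1–6.

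[4] J. Wang et al., "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," in *Proc. AAAI Conf. Artif. Intell.*, 2022, pp. 8548–8556.

[5] L. Yang, Y. Gan, J. Cao, and Z. Wang, "Optimizing aggregation frequency for hierarchical model training in heterogeneous edge computing," *IEEE Trans. Mobile Comput.*, vol. 22, no. 7, pp. 4181–4194, 2023.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, pp. 71–120, 2020.

[7] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, pp. 165–214, 2023.

[8] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *Proc. Adv. Neural Inf. Process. Syst.*, 2018.

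[9] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *Proc. Adv. Neural Inf. Process. Syst.*, 2023.

[10] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," in *Proc. Int. Conf. Learn. Representations*, 2025, arXiv:2408.04929.

[11] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," in *Proc. Adv. Neural Inf. Process. Syst.*, 2024, arXiv:2405.16218.

[12] G. Begunov and A. Tyurin, "Do we need asynchronous SGD? On the near-optimality of synchronous methods," 2026, arXiv:2602.03802.

[13] A. Maranjyan, E. M. Saad, P. Richtárik, and F. Orabona, "ATA: Adaptive task allocation for efficient resource management in distributed machine learning," in *Proc. Int. Conf. Mach. Learn.*, 2025, arXiv:2502.00775.

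[14] B. Awerbuch, Y. Azar, A. Fiat, and T. Leighton, "Making commitments in the face of uncertainty: How to pick a winner almost every time," in *Proc. ACM Symp. Theory Comput.*, 1996, pp. 519–530.

[15] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, no. 4, pp. 2341–2368, 2013.
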